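# A short proof of the regret bound for optimistic reinforcement learning in near-continuous time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of learning to control, along one trajectory, a non-linear system on $\mathbb R^d$ that jumps at the times of a Poisson clock of rate $\varepsilon^{-1}$. Croissant, Abeille and Bouchard bounded the regret of an optimistic algorithm by two terms, of orders $\varepsilon^{\gamma/2}T$ (for any $\gamma<1$) and $\tilde{\mathcal O}(\sqrt T)$. We give a short, self-contained proof of their bound. It does not use the Bellman equation of the jump process, Schauder estimates, or a count of the policy updates. It also reaches $\gamma=1$ and needs only a Lipschitz Lyapunov function. The algorithm's confidence radius has to be recalibrated: an example shows that the bound is false with the radius as printed.

## 1 Introduction

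A system that receives many small controlled shocks is close to a controlled diffusion. An agent can therefore estimate the drift from the observed jumps and plan in the diffusive model. Croissant, Abeille and Bouchard [7] combine this idea with optimism, in the tradition of [1, 11], and bound the resulting average-reward regret. We know of no other proof of their theorem. Later work treats different problems, such as Gaussian-process dynamics in discrete time [17] or episodic control of Euler schemes [4].

**Stability.** In [7], the state is controlled through exponential and polynomial moments of a Lyapunov function, obtained from Taylor expansions. We instead subtract an Ornstein–Uhlenbeck process driven by the same noise, a classical device for dissipative equations [8]. Every estimate we need then follows from one pathwise inequality.

**Diffusive planning.** The planning results of [7] are adapted from [2]. They rest on solving both the jump and the diffusive Bellman equations, and on a Hölder estimate for the Hessian of the diffusive solution. We solve only the diffusive equation. As in weak error analyses of the Euler scheme [14], we expand one jump by Itô's formula. Second derivatives then enter only through a trace, which the equation expresses in terms of the gradient. Heat-kernel smoothing, familiar from the theory of mild solutions [9], is enough to control the gradient.

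**Learning and lazy updates.** Our least-squares and eluder arguments are those of Russo and Van Roy [16] and Osband and Van Roy [15], with a greedy partition as in [18]. Lazy updates are usually analysed by counting them [7, 10, 12], which in [7] takes a second eluder inequality. We observe that the cost of an update is at most a constant times the confidence widths accumulated since the previous one. These widths already appear in the regret, so no count is needed.

In this work, we combine these three observations to prove the bound of [7, Thm. 3.1] from textbook tools alone. The confidence radius is the only part of the algorithm that we alter.

## 2 Setting

Let $|\cdot|$ be the Euclidean norm and $\langle x\rangle:=1+|x|$. Actions lie in $\mathbb A\subset\mathbb R^{d_{\mathbb A}}$, and the unknown parameter $\theta^*$ lies in $\Theta\subset\mathbb R^{d_\Theta}$. For $\varepsilon\in(0,1)$, the drift, noise matrix and reward scale as
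$$\mu_\theta=\varepsilon\bar\mu_\theta,\qquad \Sigma=\sqrt\varepsilon\,\bar\Sigma,\qquad r=\varepsilon\bar r .$$

**State dynamics.** Let $(N_t)$ be a Poisson process of rate $\varepsilon^{-1}$ with arrival times $(\tau_n)$. Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. standard Gaussian vectors, independent of it, and let $\mathcal F_n$ be generated by $(\tau_i,\xi_i)_{i\le n}$. A control chooses an $\mathcal F_n$-measurable action $a_n$ at time $\tau_n$. Write $X_n$ for the state at that time and $z_n:=(X_n,a_n)$. Then
$$X_0=x_0,\qquad X_{n+1}=X_n+\mu_{\theta^*}(z_n)+\Sigma\xi_{n+1}.$$

**Reinforcement learning problem.** The optimal average reward and the regret are
$$\rho^*:=\sup_{(a_n)}\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{n=1}^{N_T}r(z_n),\qquad \mathcal R_T:=T\rho^*-\sum_{n=1}^{N_T}r(z_n).$$

### 2.1 Working Assumptions

Both assumptions hold throughout, uniformly in $(\theta,a)\in\Theta\times\mathbb A$.

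**Assumption 1.** The maps $\bar\mu$ and $\bar r$ are continuous, and $L_0$-Lipschitz in $x$. They satisfy $|\bar\mu_\theta(x,a)|\le L_0\langle x\rangle$ and $|\bar r|\le L_0$. Moreover, $\sigma:=\|\bar\Sigma\|_{\rm op}\le L_0$ and $\bar\Sigma\bar\Sigma^\top\succeq\varsigma I_d$ with $\varsigma>0$.

**Assumption 2.** There are positive constants $\ell_V,L_V,M_V,c$ and an $M_V$-Lipschitz function $V$ such that $\ell_V|x|\le V(x)\le L_V|x|$ and, for all $x,y\in\mathbb R^d$ and $h\in(0,1)$,
$$V\big(x+h\bar\mu_\theta(x,a)-y-h\bar\mu_\theta(y,a)\big)\le(1-hc)\,V(x-y).\tag{1}$$

These conditions follow from those of [7], which also require a bounded Hessian for $V$ on $\mathbb R^d\setminus\{0\}$. That requirement cannot be met when $d\ge2$. It would make $\nabla V$ Lipschitz, hence $V$ differentiable at its minimum $0$, contradicting $V(x)\ge\ell_V|x|$.

## 3 Main results

We first recall the algorithm of [7], leaving its confidence radii $(\beta_n)_{n\ge1}$ as an input. As there, the extrema it uses are assumed to be attained, and all selections are measurable.

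**Learning.** Put $\|f\|_n^2:=\sum_{i=0}^{n-1}|f(z_i)|^2$. The least-squares estimate and its confidence set are
$$\hat\theta_n\in\operatorname*{argmin}_{\theta\in\Theta}\sum_{i<n}|X_{i+1}-X_i-\mu_\theta(z_i)|^2,\qquad \mathcal C_n:=\{\theta:\|\mu_\theta-\mu_{\hat\theta_n}\|_n\le\beta_n\},$$
with $\mathcal C_0:=\Theta$.

**Lazy updates.** Episode $k$ starts at step $n_k$, with $n_0:=0$. Let $\mathcal D_k:=\{\mu_\theta-\mu_{\hat\theta_{n_k}}:\theta\in\mathcal C_{n_k}\}$. Then $n_{k+1}$ is the first $n>n_k$ at which
$$\sup_{f\in\mathcal D_k}\big(\|f\|_n^2+|f(X_n,a)|^2\big)>4\beta_n^2.\tag{2}$$
Here $a$ is the action proposed by the current policy. The proof is the same for any other action, or with this last term omitted.

**Planning.** Let $B$ be a Brownian motion. Taking the supremum over its predictable $\mathbb A$-valued controls, set
$$\bar\rho^*_\theta:=\sup_{\alpha}\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\bar r(\bar X_t,\alpha_t)\,dt,\qquad d\bar X_t=\bar\mu_\theta(\bar X_t,\alpha_t)\,dt+\bar\Sigma\,dB_t,\quad \bar X_0=x_0 .$$
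With $\mathcal L:=\frac12\operatorname{Tr}[\bar\Sigma\bar\Sigma^\top\nabla^2]$, the Hamilton–Jacobi–Bellman (HJB) equation of this problem is
$$\rho=\mathcal LW(x)+\sup_{a\in\mathbb A}\{\bar r(x,a)+\bar\mu_\theta(x,a)\cdot\nabla W(x)\}.\tag{3}$$
Proposition 4.4 provides $C^2$ solutions $W_\theta$ with $W_\theta(0)=0$ and a common Lipschitz constant $L_W$. Fix any such family, and let $\pi_\theta(x)$ be a maximiser in (3).

> **Algorithm 1** (OFU-Diffusion [7]). Each episode $k\ge0$ begins by choosing $\tilde\theta_k\in\operatorname{argmax}_{\theta\in\mathcal C_{n_k}}\bar\rho^*_\theta$. Play an arbitrary $a_0$. Then, for $n=1,2,\dots$:
> 1. Observe $X_n$, and start a new episode if (2) holds.
> 2. Play $a_n=\pi_{\tilde\theta_k}(X_n)$, where $k$ is the current episode.

A *constant* depends only on $d$, $|x_0|$, $L_W$ and the numbers in the assumptions. The constant $C$ may change from line to line. For $\delta\in(0,1)$ and a constant $K$, let
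$$H_n:=K\sqrt{\log\frac{2+\lfloor n\varepsilon\rfloor}{\delta}},\qquad \lambda_n:=\log\frac{(2+\lfloor n\varepsilon\rfloor)\,\mathscr N_n}{\delta}.$$
Here $\mathscr N_n$ is the covering number of $\{\mu_\theta\}$ at scale $\varepsilon\sigma^2/n$, in the supremum norm on $\{|x|\le H_n\}\times\mathbb A$.

The $u_0$-eluder dimension [15, 16] is the largest length of a sequence $y_1,y_2,\dots$ with the following property for some $u\ge u_0$. For each $j$, some difference $f$ of two members of the class satisfies $\sum_{i<j}|f(y_i)|^2\le u^2<|f(y_j)|^2$.

Given $T\ge1$, let $N:=\lfloor T/\varepsilon\rfloor$, and let $d_E$ be the $2\varepsilon/\sqrt T$-eluder dimension of $\{\mu_\theta\}$ on $\{|x|\le H_N\}\times\mathbb A$. We take these complexities to be finite, and round them up so that $d_E\ge1$ and $\mathscr N_n\ge2$.

**Theorem 3.1.** *There are constants $K,b,C$ such that the following holds for all $\varepsilon,\delta\in(0,1)$ and $T\ge1$. If the radii are deterministic, non-decreasing and satisfy $\beta_n^2\ge b\varepsilon\lambda_n$, then with probability at least $1-\delta$ Algorithm 1 has*
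$$\mathcal R_T\le C\sqrt\varepsilon\,\big(T+\log\tfrac1\delta\big)+C\beta_N\sqrt{d_ET/\varepsilon}.\tag{4}$$
*In particular, for $\beta_n^2=b\varepsilon\lambda_n$ and every $\gamma\in(0,1]$,*
$$\mathcal R_T\le C\varepsilon^{\gamma/2}T+C_\delta\sqrt{d_E\log(\mathscr N_N)\,T\log(T/\delta)},\tag{5}$$
*where $C_\delta$ may also depend on $\delta$, but not on $\varepsilon$, $T$ or $\gamma$.*

For $\gamma<1$, inequality (5) is the bound of [7, Thm. 3.1], whose constants may likewise depend on $\delta$. That theorem measures complexity on a larger ball, of radius $\mathcal O(\sqrt{\log(T/\varepsilon)})$. Enlarging the balls only increases $d_E$ and $\mathscr N_n$, so (4) covers that choice too.

The radius $\beta_n^\circ$ printed in [7, (13)] cannot be kept as it stands. Appendix E gives a model with two parameter values in which it violates (5), and in which its confidence sets lack the claimed coverage. A constant multiple of it is nevertheless covered by our proof.

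**Corollary 3.2.** *For a large enough constant $A$, Algorithm 1 with radii $A\beta_n^\circ$ satisfies, with probability at least $1-\delta$,*
$$\mathcal R_T\le C\sqrt\varepsilon\,\big(T+\log\tfrac1\delta\big)+C\sqrt{d_E\,T\log\frac{T\mathscr N_N}{\varepsilon\delta}}.$$

The last term has the order of the learning term in the final display of [7, App. E], before logarithms are discarded there. The corollary yields (5) whenever $\log(1/\varepsilon)=\mathcal O(\log\mathscr N_N)$.

## 4 Ideas of the Proof

We state five propositions, proved in Appendices B–D, and then deduce the theorem in full.

### 4.1 Stability

**Proposition 4.1.** *For $K$ large enough, the following hold for every parameter and every control.*

1. *$\sup_n\mathbb E\langle X_n\rangle^2\le C$ and $\sup_t\mathbb E\langle\bar X_t\rangle^4\le C$.*
2. *The event $\mathcal E:=\{\langle X_n\rangle\le H_n\text{ for all }n\}$ has probability at least $1-\delta/5$.*
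3. *With probability at least $1-\delta/5$, $\ \varepsilon\sum_{n=1}^N\langle X_n\rangle^2\le C(T+\log\frac1\delta)$.*

### 4.2 Learning

**Proposition 4.2.** *For $b$ large enough, with probability at least $1-2\delta/5$, the event $\mathcal E$ holds and $\theta^*\in\mathcal C_n$ for all $n$.*

For a step $n$ in episode $k$, define the width $w_n:=\sup_{f\in\mathcal D_k}|f(z_n)|$. An update at step $n$ will cost $\mathcal O(H_n)$. The second claim below charges this cost to the episode that has just ended.

**Proposition 4.3.** *For $b$ large enough, on $\mathcal E$,*
$$\sum_{n=0}^Nw_n\le5\beta_N\sqrt{d_E(N+1)},\qquad\text{and}\qquad H_{n_{k+1}}\le\frac1{4L_0}\sum_{n=n_k}^{n_{k+1}-1}w_n\quad\text{whenever }n_{k+1}<\infty .$$

### 4.3 Planning

**Proposition 4.4.** *For each $\theta$, equation (3) has a solution $(\rho,W)$ with $W\in C^2$ and $|\nabla W|\le L_0L_V/(c\ell_V)$. Every solution with $W$ Lipschitz and $C^2$ has $\rho=\bar\rho^*_\theta$.*

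The function $W_\theta$ almost solves the one-step problem of the jump process. Its residual is
$$Q_\theta(x,a):=r(x,a)+\mathbb E\,W_\theta\big(x+\mu_\theta(x,a)+\Sigma\xi\big)-W_\theta(x)-\varepsilon\bar\rho^*_\theta .$$

**Proposition 4.5.** *For all $\theta,x,a$,*
$$Q_\theta(x,a)\le C\varepsilon^{3/2}\langle x\rangle^2\qquad\text{and}\qquad Q_\theta(x,\pi_\theta(x))\ge-C\varepsilon^{3/2}\langle x\rangle^2 .$$

### 4.4 Regret Decomposition

*Proof of Theorem 3.1.* Write $\bar\rho:=\bar\rho^*_{\theta^*}$, so that $|\bar\rho|\le L_0$.

**The clock.** Replacing $N_T$ by $N$ changes the total reward by at most $L_0\varepsilon|N_T-N|$. This quantity has mean $o(T)$. By the Poisson tail bound, it is at most $C\sqrt\varepsilon(T+\log\frac1\delta)$ with probability at least $1-\delta/5$.

**The benchmark.** Sum the upper bound on $Q_{\theta^*}$ along an arbitrary control and take expectations. The terms in $W_{\theta^*}$ telescope, so Proposition 4.1(1) gives
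$$\mathbb E\sum_{n=1}^Nr(z_n)\le N\varepsilon\bar\rho+C+CN\varepsilon^{3/2}.$$
Dividing by $T$ and letting $T\to\infty$ yields $\rho^*\le\bar\rho+C\sqrt\varepsilon$. As $|T-N\varepsilon|\le\varepsilon$, it remains to bound $\sum_{n=1}^N(\varepsilon\bar\rho-r(z_n))$ along the algorithm's trajectory.

**The trajectory.** For $n$ in episode $k$, let $\theta_n:=\tilde\theta_k$ and $W_n:=W_{\theta_n}$. Put
$$D_n:=\mathbb E[W_n(X_{n+1})\mid\mathcal F_n]-W_n(X_{n+1}).$$
Given $\mathcal F_n$, this is a centred, $L_W\sigma\sqrt\varepsilon$-Lipschitz function of $\xi_{n+1}$. Gaussian concentration and a Chernoff bound give $\sum_{n=1}^ND_n\le C\sqrt{T\log(5/\delta)}$ with probability at least $1-\delta/5$.

On the event of Proposition 4.2, both $\theta_n$ and $\theta^*$ lie in the current confidence set. Hence $\bar\rho\le\bar\rho^*_{\theta_n}$ and $|\mu_{\theta_n}(z_n)-\mu_{\theta^*}(z_n)|\le2w_n$. The lower bound on $Q_{\theta_n}$ then gives
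$$\varepsilon\bar\rho-r(z_n)\le\big[W_n(X_{n+1})-W_n(X_n)\big]+D_n+2L_Ww_n+C\varepsilon^{3/2}\langle X_n\rangle^2.\tag{6}$$
The brackets telescope within episodes. By Proposition 4.3, their sum over $1\le n\le N$ is at most
$$2L_WH_{N+1}+2L_W\sum_{k\ge1:\,n_k\le N}H_{n_k}\le CH_N+C\sum_{n=0}^Nw_n .$$

Now sum (6), using Proposition 4.3 for the widths and Proposition 4.1(3) for the last term. Since $H_N+\sqrt{T\log(5/\delta)}\le C\beta_N\sqrt{T/\varepsilon}$, we obtain (4). The failure probabilities add up to $\delta$.

Finally, $\lambda_N\le\log(3T\mathscr N_N/\delta)\le C_\delta\log(\mathscr N_N)\log(T/\delta)$, and $\sqrt\varepsilon\log\frac1\delta$ is absorbed by the last term of (5). This proves (5). ∎

## 5 Conclusion

The regret bound follows from a pathwise comparison, a one-step estimate for the diffusive HJB solution, and a single sum of confidence widths. The argument has two limits.

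**Noise.** We use the additive Gaussian noise of [7]. We make no claim about $\gamma=1$ for the more general jumps of [2].

**Computation.** We bound the regret caused by updates, but do not show that their number is logarithmic. We also do not address how to compute the optimistic parameter.

# Appendices

## A Preliminaries

Besides Itô's formula and the Banach fixed-point and Arzelà–Ascoli theorems, we use four classical inequalities.

- **Gaussian concentration** [5, Thm. 5.5]. An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{s(F-\mathbb EF)}\le e^{s^2L^2/2}$ for all real $s$.
- **Lévy's inequality** [13, Prop. 2.3]. Partial sums $S_n$ of independent symmetric random vectors satisfy $\mathbb P(\max_{n\le m}|S_n|>u)\le2\mathbb P(|S_m|>u)$.
- **Ville's inequality.** A non-negative supermartingale started at $1$ ever exceeds $1/p$ with probability at most $p$.
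- **Poisson tails** [5, Ch. 2]. A Poisson variable $Y$ of mean $\nu$ satisfies $\mathbb P(|Y-\nu|>\sqrt{2\nu s}+s)\le2e^{-s}$ for $s>0$.

We group the steps into blocks $I_j:=\{n:\lfloor n\varepsilon\rfloor=j\}$, $j\ge0$. The radius $H_n$ is constant on each block.

## B State Process Stability

*Proof of Proposition 4.1.* Add and subtract $h\bar\mu_\theta(y,a)$, then use (1) and the Lipschitz property of $V$. For every $p\in\mathbb R^d$, this gives
$$V\big(x+h\bar\mu_\theta(x,a)-y+p\big)\le(1-hc)V(x-y)+M_V\big(hL_0\langle y\rangle+|p|\big).\tag{7}$$

Let $q:=e^{-\varepsilon}$, so that $\varepsilon/2\le1-q\le\varepsilon$. Define $Z_0:=0$ and $Z_{n+1}:=qZ_n+\Sigma\xi_{n+1}$. The noise cancels in $X_n-Z_n$. By (7) with $p=(1-q)Z_n$, the quantity $v_n:=V(X_n-Z_n)$ satisfies
$$v_{n+1}\le(1-\varepsilon c)\,v_n+\varepsilon c\cdot C\langle Z_n\rangle .$$
The right side is a convex combination, so also $v_{n+1}^2\le(1-\varepsilon c)v_n^2+\varepsilon c\,C^2\langle Z_n\rangle^2$. Since $\langle X_n\rangle\le\langle Z_n\rangle+v_n/\ell_V$, induction and summation give
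$$\langle X_n\rangle\le C\max_{i\le n}\langle Z_i\rangle,\qquad \mathbb E\langle X_n\rangle^2\le C\sup_i\mathbb E\langle Z_i\rangle^2,\qquad \varepsilon\sum_{n\le N}\langle X_n\rangle^2\le C+C\varepsilon\sum_{n\le N}\langle Z_n\rangle^2 .$$
It therefore suffices to prove the three claims about $X$ for $Z$.

1. Each $Z_n$ is a centred Gaussian vector with covariance at most $2\sigma^2I_d$, so its second moment is bounded.

2. Let $m:=\max I_j$. The vectors $q^{m-n}Z_n=\sum_{i\le n}q^{m-i}\Sigma\xi_i$ are partial sums of independent symmetric terms, and $q^{m-n}\ge e^{-1}$ on $I_j$. Lévy's inequality gives $\mathbb P(\max_{I_j}|Z_n|>u)\le Ce^{-u^2/C}$. When $u$ is a large constant times $\sqrt{\log((j+2)/\delta)}$, this is at most $\delta/(5(j+2)^2)$. Sum over $j$.

3. The function $F:=(\varepsilon\sum_{n\le N}|Z_n|^2)^{1/2}$ is a seminorm of $(\xi_1,\dots,\xi_N)$. By Young's convolution inequality, its Lipschitz constant is at most $\varepsilon\sigma/(1-q)\le2\sigma$. Since $\mathbb EF\le C\sqrt T$, Gaussian concentration gives the claim.

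For the diffusion, let $d\bar Z_t=-\bar Z_t\,dt+\bar\Sigma\,dB_t$ with $\bar Z_0=0$. The path $\bar X-\bar Z$ is absolutely continuous, with derivative $\bar\mu_\theta(\bar X_t,\alpha_t)+\bar Z_t$. Thus $v:=V(\bar X-\bar Z)$ is absolutely continuous too. Taking $p=h\bar Z_t$ in (7) and letting $h\downarrow0$ gives $v'\le-cv+C\langle\bar Z_t\rangle$ almost everywhere. Hence
$$v(t)\le v(0)+C\int_0^te^{-c(t-s)}\langle\bar Z_s\rangle\,ds.$$
Minkowski's inequality now bounds the fourth moments uniformly in $t$. ∎

## C Concentration Inequality and Online Prediction Error

On $\mathcal E$, every difference $f=\mu_\theta-\mu_{\theta'}$ satisfies
$$|f(X_i,a)|\le2L_0\varepsilon H_n\qquad(i\le n,\ a\in\mathbb A).\tag{8}$$

### C.1 Confidence sets

*Proof of Proposition 4.2.* Let $\Delta:=\mu_{\hat\theta_n}-\mu_{\theta^*}$. It suffices to show that $\|\Delta\|_n^2\le C\varepsilon\lambda_n$ for all $n\ge1$, with $C$ independent of $b$. For $n\in I_0$, this holds on $\mathcal E$ by (8), because $n\varepsilon<1$.

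For the other blocks, put $S_n(g):=\sum_{i<n}g(z_i)\cdot\Sigma\xi_{i+1}$. For fixed $g$, the process
$$\exp\Big(\frac{S_n(g)}{2\varepsilon\sigma^2}-\frac{\|g\|_n^2}{8\varepsilon\sigma^2}\Big)$$
is a supermartingale. For $j\ge1$, let $m:=\min I_j$, and let $\mathcal G_j$ be the cover defining $\mathscr N_m$, translated by $-\mu_{\theta^*}$. Apply Ville's inequality to each $g\in\mathcal G_j$ at level $\delta/(5(j+2)^2\mathscr N_m)$. As $\mathscr N_n$ is non-decreasing, with probability at least $1-\delta/5$,
$$S_n(g)\le\tfrac14\|g\|_n^2+C\varepsilon\lambda_n\qquad\text{for all }j\ge1,\ n\in I_j,\ g\in\mathcal G_j .$$

Suppose that this event and $\mathcal E$ both hold, and let $n\in I_j$. Since $n\le2m$, some $g\in\mathcal G_j$ is within $2\varepsilon\sigma^2/n$ of $\Delta$ at $z_0,\dots,z_{n-1}$. Also $|\Sigma\xi_{i+1}|=|X_{i+1}-X_i-\mu_{\theta^*}(z_i)|\le CH_n$ for $i<n$. Comparing the least-squares losses of $\hat\theta_n$ and $\theta^*$ gives
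$$\|\Delta\|_n^2\le2S_n(\Delta)\le2S_n(g)+C\varepsilon H_n\le\tfrac12\big(\|\Delta\|_n+2\varepsilon\sigma^2\big)^2+C\varepsilon\lambda_n .$$
Rearranging yields $\|\Delta\|_n^2\le C\varepsilon\lambda_n$. ∎

### C.2 Widths of confidence sets

*Proof of Proposition 4.3.* Take $b\ge\max(2,4L_0^2K^2)$. Then
$$\beta_n^2\ge2\varepsilon\qquad\text{and}\qquad\beta_n^2\ge4L_0^2\varepsilon H_n^2.\tag{9}$$
In particular, the right side of (8) is at most $\beta_n$.

**The sum of widths.** Fix $u\ge2\varepsilon/\sqrt T$. For each $n\le N$ with $w_n>u$, choose $f_n$ in the current set $\mathcal D_k$ with $|f_n(z_n)|>u$. Either $n=n_k$ or the test (2) failed at $n$. In both cases $\|f_n\|_n\le2\beta_N$.

Distribute these indices, in increasing order, among initially empty lists $J_1,J_2,\dots$. Put $n$ in the first list $J$ for which $\sum_{i\in J}|f_n(z_i)|^2\le u^2$. Each list skipped contributes more than $u^2$ to $\|f_n\|_n^2$, so at most $1+4\beta_N^2/u^2$ lists are used. By the definition of $d_E$, each has length at most $D:=\min(d_E,N+1)$. Therefore
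$$\#\{n\le N:w_n>u\}\le D\,(1+4\beta_N^2/u^2).$$

Set $u_1:=2\beta_N\sqrt{d_E/(N+1)}$. By (9) and $N+1\le2T/\varepsilon$, we have $u_1\ge2\varepsilon/\sqrt T$. Integrating the count over $u$, and using $w_n\le\beta_N$, gives
$$\sum_{n=0}^Nw_n\le(N+1)u_1+\frac{4d_E\beta_N^2}{u_1}+D\beta_N\le5\beta_N\sqrt{d_E(N+1)}.$$

**The cost of an update.** Let $n=n_{k+1}$. In (2), the steps before $n_k$ contribute at most $\beta_n^2$. So does the term $|f(X_n,a)|^2$. The steps of episode $k$ must supply the rest, so (8) and (9) give
$$8L_0^2\varepsilon H_n^2\le2\beta_n^2\le\sum_{i=n_k}^{n-1}w_i^2\le2L_0\varepsilon H_n\sum_{i=n_k}^{n-1}w_i .$$
Dividing by $8L_0^2\varepsilon H_n$ finishes the proof. ∎

## D Planning and Diffusive Limit Approximation

Fix $\theta$ and omit it from the notation. Let $\Phi(x,p):=\sup_a\{\bar r(x,a)+\bar\mu(x,a)\cdot p\}$. For $p,p'$ bounded by a constant, Assumption 1 gives
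$$|\Phi(x,p)|\le C\langle x\rangle,\qquad|\Phi(y,p')-\Phi(x,p)|\le C|y-x|+L_0\langle x\rangle|p'-p|.\tag{10}$$

### D.1 A gradient estimate

For continuous $f$ of at most linear growth, let $P_sf(x):=\mathbb Ef(x+\sqrt s\,\bar\Sigma\xi)$. Differentiate the Gaussian density and apply the Cauchy–Schwarz inequality. For $j\in\{1,2\}$, $s>0$ and any $m\in\mathbb R$, this gives
$$|\nabla^jP_sf(x)|\le Cs^{-j/2}\big(\mathbb E|f(x+\sqrt s\,\bar\Sigma\xi)-m|^2\big)^{1/2}.\tag{11}$$
In particular, $|\nabla^2P_sf|\le CLs^{-1/2}$ if $f$ is $L$-Lipschitz. If $u$ is Lipschitz and $C^2$, and $f=\mathcal Lu$ has at most linear growth, Itô's formula gives
$$u=P_tu-\int_0^tP_sf\,ds\qquad(0<t\le1).\tag{12}$$

**Lemma D.1.** *Let $u\in C^1$ and a continuous $f$ satisfy (12), with $|\nabla u|\le L$ and $|f(x)|\le L\langle x\rangle$. The following hold with $C$ depending also on $L$.*

1. *$|\nabla u(y)-\nabla u(x)|\le C(\langle x\rangle|y-x|)^{1/2}$.*
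2. *If $f=\rho-\Phi(\cdot,\nabla u)$ for a real number $\rho$, then $u\in C^2$, $\mathcal Lu=f$, and $|\nabla u(y)-\nabla u(x)|\le C\min(1,\langle x\rangle|y-x|)$.*

*Proof.* Fix $x$ and take $t:=\langle x\rangle^{-2}$, so that $|\nabla^2P_tu|\le C\langle x\rangle$ everywhere.

For the first claim, we may assume $\langle x\rangle|y-x|\le1$, since $\nabla u$ is bounded. Applying (11) with $m=0$ on the segment $[x,y]$ gives, for $s\le1$,
$$|\nabla P_sf(y)-\nabla P_sf(x)|\le C\langle x\rangle\min\big(s^{-1/2},s^{-1}|y-x|\big)\le C\langle x\rangle s^{-3/4}|y-x|^{1/2}.$$
Differentiating (12) then bounds $|\nabla u(y)-\nabla u(x)|$ by $C\langle x\rangle|y-x|+C\langle x\rangle t^{1/4}|y-x|^{1/2}$, which proves the claim.

For the second claim, the first one and (10) give
$$|f(y)-f(x)|\le C|y-x|+C\langle x\rangle^{3/2}|y-x|^{1/2}.$$
By (11) with $m=f(x)$, we get $|\nabla^2P_sf(x)|\le C\langle x\rangle^{3/2}s^{-3/4}$ for $s\le1$. This bound is integrable in $s$, locally uniformly in $x$. So (12) shows that $u\in C^2$, with
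$$|\nabla^2u(x)|\le C\langle x\rangle+C\langle x\rangle^{3/2}t^{1/4}\le C\langle x\rangle .$$
Together with $|\nabla u|\le L$, this gives the stated estimate. Finally, $\mathcal Lu=\lim_{t\downarrow0}(P_tu-u)/t=f$. ∎

### D.2 Proof of Proposition 4.4

**Existence.** We discretise the drift, as in [6], and add a vanishing discount, as in [3]. For $h\in(0,1)$, define
$$\mathcal B_hu(x):=\sup_a\{h\bar r(x,a)+u(x+h\bar\mu(x,a))\},\qquad R_hu:=\int_0^\infty e^{-s}P_{hs}u\,ds .$$
Let $\Lambda:=L_0/(c\ell_V)$. Let $\mathcal K$ be the set of bounded functions with $u(x)-u(y)\le\Lambda V(x-y)$ for all $x,y$. It is complete in the supremum norm, and its members are $\Lambda L_V$-Lipschitz.

The operator $R_h$ preserves $\mathcal K$, because it averages translates. So does $\mathcal B_h$, since (1) gives
$$\mathcal B_hu(x)-\mathcal B_hu(y)\le hL_0|x-y|+\Lambda(1-hc)V(x-y)\le\Lambda V(x-y).$$
Both operators are non-expansive. Banach's theorem thus provides $u_h\in\mathcal K$ with $(1+h^2)u_h=R_h\mathcal B_hu_h$. Taking supremum norms shows that $|hu_h|\le L_0$.

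For bounded Lipschitz $\varphi$, estimate (11) shows that $R_h\varphi\in C^2$. Integration by parts in $s$ gives $h\mathcal LR_h\varphi=R_h\varphi-\varphi$. Hence $u_h\in C^2$, and
$$(1+h^2)\mathcal Lu_h(x)=hu_h(x)-\sup_a\Big\{\bar r(x,a)+\int_0^1\bar\mu(x,a)\cdot\nabla u_h\big(x+sh\bar\mu(x,a)\big)\,ds\Big\}.\tag{13}$$
In particular, $|\mathcal Lu_h(x)|\le C\langle x\rangle$ uniformly in $h$.

By Lemma D.1(1) and the Arzelà–Ascoli theorem, there is a sequence $h\downarrow0$ along which $u_h-u_h(0)\to W$ in $C^1_{\rm loc}$ and $hu_h(0)\to\rho$. By (13), $\mathcal Lu_h\to f:=\rho-\Phi(\cdot,\nabla W)$ pointwise. Dominated convergence shows that $(W,f)$ satisfies (12). By Lemma D.1(2), $W$ is a $C^2$ solution of (3).

**Verification.** Let $(\rho,W)$ be any solution with $W$ Lipschitz and $C^2$, and let constants depend on its Lipschitz constant. Identity (12) at $t=1$ and $x=0$, with (10), gives $|\rho|\le C$. Lemma D.1(2) therefore applies. Combined with (10), it gives
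$$\big|\bar\mu(x,a)\cdot(\nabla W(y)-\nabla W(x))\big|+|\mathcal LW(y)-\mathcal LW(x)|\le C|y-x|+C\langle x\rangle\min(1,\langle x\rangle|y-x|).\tag{14}$$

Put $G(x,a):=\bar r(x,a)+\bar\mu(x,a)\cdot\nabla W(x)+\mathcal LW(x)-\rho$. By (3), $G\le0$, with equality at a maximiser $a=\pi(x)$. For any control, Itô's formula reads
$$\mathbb E\int_0^T\bar r(\bar X_t,\alpha_t)\,dt=T\rho+W(x_0)-\mathbb EW(\bar X_T)+\mathbb E\int_0^TG(\bar X_t,\alpha_t)\,dt .$$
Proposition 4.1(1) bounds $\mathbb EW(\bar X_T)$, so $\bar\rho^*_\theta\le\rho$.

Conversely, use the control $\alpha_t:=\pi(\bar X_{jh})$ on each interval $(jh,(j+1)h]$. By (14) and Assumption 1,
$$|G(\bar X_t,\alpha_t)|\le C\langle\bar X_{jh}\rangle^2|\bar X_t-\bar X_{jh}|.$$
By Cauchy–Schwarz and Proposition 4.1(1), this has mean at most $C\sqrt h$. Hence $\bar\rho^*_\theta\ge\rho-C\sqrt h$, and we let $h\downarrow0$. ∎

### D.3 Proof of Proposition 4.5

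Let $Y_s:=x+s\bar\mu(x,a)+\bar\Sigma B_s$. Then $Y_\varepsilon$ has the law of the state after one jump. By Itô's formula,
$$Q(x,a)-\varepsilon G(x,a)=\int_0^\varepsilon\mathbb E\big[\bar\mu(x,a)\cdot(\nabla W(Y_s)-\nabla W(x))+\mathcal LW(Y_s)-\mathcal LW(x)\big]\,ds .$$
Put $v:=\sqrt\varepsilon\langle x\rangle$. For $s\le\varepsilon$, we have $\mathbb E|Y_s-x|\le C(\sqrt\varepsilon+\varepsilon\langle x\rangle)$. By (14) and Jensen's inequality, the integrand is bounded in absolute value by
$$Cv+C\langle x\rangle\min(1,v+v^2)\le C\langle x\rangle v .$$
Thus $|Q(x,a)-\varepsilon G(x,a)|\le C\varepsilon^{3/2}\langle x\rangle^2$. Both claims follow, since $G\le0$ and $G(x,\pi(x))=0$. ∎

## E The Original Confidence Radius

This appendix is not used in the proof of Theorem 3.1. The radius of [7, (13)] is
$$\beta_n^\circ:=\sqrt\varepsilon\vee2\sigma\sqrt\varepsilon\left(\sqrt{1+2\sqrt{2\log\tfrac{4\pi^2n^3}{3\delta}}+2\sqrt{2\sqrt\varepsilon\,\sigma^{-1}\kappa_n}}+\sqrt{\kappa_n}\right),$$
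$$\kappa_n:=\log_+\Big(\frac{2\pi^2n^2\varepsilon\mathscr N_n}{3\delta}\big(\sigma^2+8L_0^2(1+H_n)\big)\Big).$$
We have taken a positive part, since the printed logarithm can be negative. The arguments below are unchanged if $\delta$ is replaced by $\delta/3$, or if the balls are enlarged to radius $\mathcal O(\sqrt{\log(2n/\delta)})$ as in [7].

### E.1 Proof of Corollary 3.2

Put $y:=(2+\lfloor n\varepsilon\rfloor)/\delta$. With any radii at least $\sqrt\varepsilon$, inequality (8) shows that an update at step $n$ is possible on $\mathcal E$ only if $n\varepsilon\log y\ge1/C$.

Since $n/\delta\ge y/3$, such steps satisfy $n^2\varepsilon/\delta\ge y/(C\log y)$, and hence $\kappa_n\ge\lambda_n/2-C$. We also have $(\beta_n^\circ)^2\ge4\sigma^2\varepsilon(1+\kappa_n)$. So a large constant $A\ge1$ gives $(A\beta_n^\circ)^2\ge b\varepsilon\lambda_n$ at all such steps.

Replacing $A\beta_n^\circ$ by $\beta_n:=A\beta_n^\circ\vee\sqrt{b\varepsilon\lambda_n}$ therefore does not change the run on $\mathcal E$. We proved (4) on a subset of $\mathcal E$, so it applies. Finally, $\beta_N^2\le C\varepsilon\log(T\mathscr N_N/(\varepsilon\delta))$. ∎

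### E.2 A counterexample

Take $d=1$, $\Theta=\mathbb A=\{-1,1\}$, $x_0=0$ and
$$\bar\mu_\theta(x,a)=\theta a-x,\qquad\bar\Sigma=1,\qquad\bar r(x,a)=\tanh x .$$
The assumptions of [7] hold with $V=|\cdot|$. Here $d_E=1$ and $\mathscr N_n=2$.

Let $dU_t^x=(1-U_t^x)\,dt+dB_t$ with $U_0^x=x$. The function $W(x):=\int_0^\infty\mathbb E[\tanh U_t^x-\tanh U_t^0]\,dt$ solves the Poisson equation of this process and has $W'>0$. It thus solves (3) for both parameters, with $\pi_\theta\equiv\theta$.

**The bound (5) fails with $\beta_n^\circ$.** The choice $\tilde\theta_0$ uses no data, so we may take $\theta^*=-\tilde\theta_0$ and $a_0=\tilde\theta_0$. The two drifts differ by $2\varepsilon$ everywhere. An update at step $n$ therefore requires $(n+1)\varepsilon>\max(1,4\kappa_n)$. This forces $n\ge1/(2\varepsilon)$, and then $(n+1)\varepsilon>4\log(1/(4\varepsilon))$.

Take $T:=\log(1/\varepsilon)$ with $\varepsilon$ small. No update occurs up to step $N$. So $X_n$ is Gaussian for $n\le N$, with mean $(1-\varepsilon)^n-1$ and variance at most $1$. The variable $Y:=-\sum_{n=1}^Nr(z_n)$ thus satisfies $Y\le T$ and $\mathbb EY\ge c_0T$ for an absolute $c_0>0$. Consequently, $\mathbb P(Y\ge c_0T/2)\ge c_0/2$.

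Always playing $\theta^*$ shows that $\rho^*\ge0$. Also, $\varepsilon|N_T-N|\to0$ in probability. Hence $\mathcal R_T\ge c_0T/4$ with probability at least $c_0/4$ for all small $\varepsilon$. For fixed $\gamma$ and $\delta<c_0/4$, the right side of (5) is $\mathcal O(\varepsilon^{\gamma/2}T+\sqrt{T\log T})=o(T)$, so (5) fails.

**The sets defined by $\beta_n^\circ$ miss $\theta^*$ too often.** Now fix $\varepsilon$ and let $\delta\downarrow0$. The first $n$ with $2\varepsilon\sqrt n>\beta_n^\circ$ satisfies $n\varepsilon\sim\log(1/\delta)$. At that step, $\mathcal C_n=\{\hat\theta_n\}$.

The variables $a_i\xi_{i+1}$ are i.i.d. standard Gaussian. Least squares therefore selects the wrong parameter with probability $\mathbb P(\xi>\sqrt{n\varepsilon})=\delta^{1/2+o(1)}$. This exceeds the failure probability $\delta$ claimed in [7, Prop. 4.2], which is why Corollary 3.2 includes the factor $A$.
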